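# Generalized Semi-Infinite Programming: Solving almost every smooth problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider generalized semi-infinite problems (GSIP) with $C^\infty$ data on compact boxes. The index sets may contain equations, and the constraints may be nested to any depth, with the variables quantified in a fixed order. No rank, uniqueness, continuity or convexity assumption is made. We construct an algorithm which encloses the optimal value to any given accuracy. It uses only approximate function values and a bound on the derivatives up to an order $k$ determined by the numbers of variables and functions. Its answers are always correct, and it stops for almost every problem. The basis is an effective Tarski–Seidenberg theorem for generic smooth functions. We also show that $k$ cannot be chosen independently of the dimension. No bound on the running time is given.

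**Keywords:** Semi-infinite programming, equality constraints, genericity, quantifier elimination

**Mathematical Subject Classification:** 90C34, 65K05, 90C31, 14P10, 58K40

## 1 Introduction

We study *generalized semi-infinite problems* whose index set is described by equations as well as inequalities:

$$\text{GSIP:}\quad \min\ f(x)\quad\text{subject to } x\in M=\{x\in X\mid g(x,y)\ge0,\ y\in Y(x)\}$$
$$\text{with}\quad Y(x)=\{y\in C\mid h(x,y)=0,\ u_l(x,y)\ge0,\ l\in L\}.$$

Here $X\subset\mathbb R^n$ and $C\subset\mathbb R^r$ are compact boxes, $L$ is finite, $h$ has any number of components, and all functions are smooth, i.e. $C^\infty$. We also admit *nested* problems, in which "for all" and "there exists" alternate any number of times. By $\|\cdot\|_k$ we denote the $C^k$-norm.

Still [21] extended the Newton, discretization and exchange methods to GSIP, leaving equations aside. His convergence theorems for the last two methods require that $Y$ is continuous and that the discretization points are continuous selections of $Y$. He points out that the continuity of $Y$ is not generic. This leaves the question whether a generic GSIP can be solved with a guarantee.

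Without equations the answer is positive. The generic feasible set and the generic minimizers are described in [11], [12], and a terminating method is given in [19] (see also [13]). Nested inequality constraints are treated in [6], [20]. These results use the fact that an inequality can be tightened or relaxed by a constant.

An equation cannot be tightened, and less is known in this case. The method in [5] assumes that the equations have a unique continuous solution, and the one in [23] assumes local stability of their solutions. Polynomial data are treated in [15]. The procedure in [9] handles arbitrary quantifiers, but its answer may refer to a perturbed formula. Degree theory decides certain statements of the form $\forall\exists$ with square systems, provided they are stable under $C^0$-small perturbations [8]. For unrestricted numbers of equations and unknowns, no such procedure based on interval evaluations exists [8], and $C^0$-robust solvability is undecidable [7].

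We show that these restrictions disappear for generic smooth data, if bounds on higher derivatives are used. Our main result (Theorems 3 and 4) is an algorithm for nested problems of any depth and dimension, with arbitrary equations. It never gives a wrong answer and it stops for almost every problem. For a given accuracy it stops on an open dense set. To our knowledge this is new already for GSIP. The variables have to be quantified in a fixed order, and the algorithm is conceptual: it can be programmed, but we make no claim of efficiency.

The proof eliminates one variable at a time, by Mather's division theorem [17] followed by the Tarski–Seidenberg theorem. For analytic functions, the combination of Weierstrass division with Tarski's theorem is classical, see [4]. Iterated preparation was applied to generic smooth germs by Varchenko [22], and decidability for generic quasianalytic functions was studied by Miller [18]. Our main step is to divide a whole vector of coordinates by one polynomial, instead of preparing each constraint separately. The coefficients obtained in this way can be varied independently. So they satisfy no hidden identities, which a numerical method could never verify.

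Section 2 contains the definitions and three lemmas. In Section 3 we prove a local reduction theorem and apply it to Newton's method. Section 4 presents the algorithm. In Section 5 we show that, already for GSIP with three equations, no fixed order of derivative bounds suffices in all dimensions.

## 2 Preliminaries

We begin with an example showing that continuous selections are not available when equations are present.

**Example 1** Let $Y(x)=\{y\in[-1,1]\mid y^3+x_1y+x_2=0\}$. This set is non-empty near $x=0$. For small $x_1<0$, a continuous selection would be an injective function of $x_2$ leading from the upper to the lower branch. Its inverse $-y^3-x_1y$ would then be monotone between these branches, which is false. So $Y$ has no continuous selection near $x=0$. This persists under small perturbations, since Whitney's cusp is stable.

**Nested problems.** Put $\Omega=[-2,2]$. A *format* is a tuple $(m_1,\dots,m_N)$ of non-negative integers, and we put $m_0=0$. The *data* are

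$$F=(F^1,\dots,F^N),\qquad F^i\in C^\infty(\Omega^i,\mathbb R^{m_i}).$$

The variable $x_i$ ranges over a compact interval $I_i\subset[-1,1]$ with rational endpoints. A *condition of level $j$* is defined by downward recursion as a Boolean combination of

- sign conditions ($>0$, $=0$, $<0$) on components of $F^i(x_1,\dots,x_i)$ with $i\le j$, and
- if $j<N$, expressions "there is $x_{j+1}\in I_{j+1}$ with $\Phi$", where $\Phi$ is a condition of level $j+1$.

Conditions of level $0$ are called *sentences*. A *nested problem* has the form

$$\text{NP:}\quad\min\ f(x)\quad\text{s.t.}\quad x\in M=\{x\in X\mid\Phi(x)\},\qquad X=I_1\times\dots\times I_n .$$

Here $m_i=0$ for $i<n$, $f$ is a component of $F^n$, and $\Phi$ is a condition of level $n$ in which $f$ does not occur. After rescaling, GSIP is a nested problem with $N=n+r$. Since $M$ need not be closed, the optimal value is defined as $\operatorname{val}=\inf_Mf$.

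Let $E_j$ be the space of tuples $G=(G^j,\dots,G^N)$ with $G^i\in C^\infty(\Omega^{i-j},\mathbb R^{m_i})$, with the $C^\infty$-topology. In particular $G^j$ is a vector, and $E_0$ is the space of data. Fixing $x=(x_1,\dots,x_j)$ in $F$ gives an element $F_x\in E_j$. Fixing the first variable $t$ in $G\in E_j$, and omitting $G^j$, gives $G_t\in E_{j+1}$. We define $\operatorname{type}G=\operatorname{sign}G^N$ on $E_N$, and

$$\operatorname{type}G=\big(\operatorname{sign}G^j,\ \{\operatorname{type}G_t\mid t\in I_{j+1}\}\big),\qquad G\in E_j,\ j<N. \tag{1}$$

There are finitely many types. By induction, the truth of a condition of level $j$ at $x$ can be read off from $\operatorname{type}F_x$ and the signs of $F^1,\dots,F^{j-1}$ at $x$. So $\operatorname{type}F$ decides all sentences.

**Genericity.** Let $\phi_1,\phi_2,\dots$ be the elements of $E_0$ which have a monomial in one component and zero in the others. Choose $\eta_\nu>0$ with $\sum_\nu\eta_\nu\|\phi_\nu\|_k<\infty$ for all $k$, and let $\xi_\nu$ be independent and uniformly distributed in $[-\eta_\nu,\eta_\nu]$. A property holds for *almost every* $F$ if, for each $F_0\in E_0$ and each such choice, it holds with probability one for

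$$F=F_0+\sum_\nu\xi_\nu\phi_\nu .$$

Such a property is prevalent in the sense of [16], and it holds on a dense set.

**Methods.** A *method of order $k\ge1$* receives a number $K>\|F\|_k$ and evaluates the data at points of its choice. It may run forever. Whenever it stops, its answer has to be correct. Our algorithm will only ask for rational approximations of values of $F$ at rational points.

An *$\ell$-name* of a function $\varphi$ on a rational box is a sequence of rational polynomials $q_i$ with $\|\varphi-q_i\|_\ell\le2^{-i}$. A method of order $k$ can compute a $(k-1)$-name of $F$. Indeed, values on grids give $\|F-q\|_0$ to any accuracy, so one can search among the polynomials with $\|q\|_k<K$, using the inequality $\|\varphi\|_{k-1}\le c\|\varphi\|_0^{1/k}\|\varphi\|_k^{1-1/k}$.

We use the following standard facts. Sums, products, quotients by non-vanishing functions, compositions, integrals and derivatives can be computed on names, the last with the obvious loss in $\ell$. The same holds for the fixed point of a uniform contraction depending on parameters, by iteration and implicit differentiation. If a strict inequality holds on a box, this can be verified in finitely many steps.

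**Lemma 1** *Let $\Theta$ map an open subset of $E_0\times\mathbb R^q$ to a Euclidean space. Suppose $\Theta$ is smooth on finite-dimensional affine subspaces, and $\Theta$ and its directional derivative are continuous in all arguments. Let $Z$ be a submanifold of the target. Then, for almost every $F$, the map $\Theta(F,\cdot)$ is transversal to $Z$ at all $v$ where $D_F\Theta(F,v)$ is onto. In particular, at these points it avoids any given semialgebraic set of codimension $>q$.*

**Proof.** Polynomials are dense in $E_0$. So if $D_F\Theta$ is onto, it is onto on the span of $\phi_1,\dots,\phi_i$ for some $i$. Fix $i$ and all $\xi_\nu$ with $\nu>i$. On the open set where this restricted derivative is onto, the parametric transversality theorem shows that the exceptional $(\xi_1,\dots,\xi_i)$ form a null set. The set of all exceptional $\xi$ belonging to $i$ is the projection of a locally closed subset of (Hilbert cube)$\,\times\,\mathbb R^q$. Hence it is $\sigma$-compact, and Fubini's theorem applies. Now take the union over $i$. A semialgebraic set is a finite union of submanifolds, which gives the last claim. □

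**Lemma 2** *Let $p\ne0$ be a polynomial of degree at most $\Delta$ on $\mathbb R^\mu$, and let $d=\ell\Delta$ with $\ell,\Delta\ge1$. In the space of polynomial curves $z(t)$ of degree $<d$, the algebraic set defined by $p(z(t))=O(t^d)$ has codimension at least $\ell$.*

**Proof.** If $p$ is constant, the set is empty. Otherwise, after a linear change of coordinates and scaling, $p$ is monic in $z_\mu$. Fix $z_1(t),\dots,z_{\mu-1}(t)$ and factor $p=\prod_i(z_\mu-\zeta_i(t))$ over the Puiseux series. There are at most $\Delta$ factors, so one of them has order at least $\ell$. This leaves at most $\Delta$ possibilities for the first $\ell$ coefficients of $z_\mu$. □

The next lemma is Mather's division theorem [17]. We recall a proof in the manner of [14, Section 7.5], because we need it to be constructive. For $d\ge1$ let $\Lambda$ be the cube of real polynomials of degree $<d$ with coefficients in $[-1/d,1/d]$. Put $w_\lambda(s)=s^d+\lambda(s)$ for $\lambda\in\Lambda$. All roots of $w_\lambda$ lie in the closed unit disc.

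**Lemma 3** *There are linear operators $Q,R:C^\infty[-3,3]\to C^\infty([-1,1]\times\Lambda)$ such that $R[e](\cdot,\lambda)$ is a polynomial of degree $<d$ and*

$$e(s)=Q[e](s,\lambda)\,w_\lambda(s)+R[e](s,\lambda),\qquad |s|\le1, \tag{2}$$

$$\|Q[e]\|_\ell+\|R[e]\|_\ell\le c_{d,\ell}\,\|e\|_{(d+1)(\ell+1)+2}\qquad\text{for all }\ell. \tag{3}$$

*They can be computed on names, also when $e$ depends on parameters, with a loss of derivatives bounded in terms of $d$ and $\ell$.*

**Proof.** Multiply $e$ by a fixed computable cut-off function which equals $1$ on $[-1,1]$ and has support in $(-3,3)$. Expand the product in a Fourier series on $[-\pi,\pi]$. We divide each term $\exp(i\nu s)$.

Put $\beta=1+|\nu|$, and consider the $d+1$ rectangular contours with vertices $\pm2\pm il/\beta$, $l=1,\dots,d+1$. On them $|\exp(i\nu\zeta)|\le\exp(d+1)$. For given $\lambda$, one contour $\Gamma$ has distance at least $1/(2\beta)$ from all $d$ roots. So $|w_\lambda|\ge(2\beta)^{-d}$ on $\Gamma$, and half of this bound remains valid when $\lambda$ moves by $c_d\beta^{-d}$. Cauchy's formula gives

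$$\exp(i\nu s)=\frac{w_\lambda(s)}{2\pi i}\oint_\Gamma\frac{\exp(i\nu\zeta)\,d\zeta}{w_\lambda(\zeta)(\zeta-s)}+\frac1{2\pi i}\oint_\Gamma\frac{\exp(i\nu\zeta)}{w_\lambda(\zeta)}\,\frac{w_\lambda(\zeta)-w_\lambda(s)}{\zeta-s}\,d\zeta .$$

The last term is a polynomial in $s$ of degree $<d$. Glue these identities by a partition of unity on a grid in $\Lambda$ with mesh size proportional to $\beta^{-d}$. The resulting quotient and remainder have $C^\ell$-norm $O(\beta^{(d+1)(\ell+1)})$. Summing the series and taking real parts gives (2) and (3).

The contours are found by a finite search, all tail bounds are explicit, and differentiation with respect to parameters commutes with $Q$ and $R$. This proves the last claim. □

## 3 Local reduction and Newton's method

The reduction ansatz replaces a semi-infinite constraint locally by finitely many smooth inequalities. We shall replace it by a semialgebraic condition on finitely many smooth functions.

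Let $U\subset E_j$. We call $a:U\to\mathbb R^\mu$ *effective with loss $\kappa$* if for each $\ell$ there is a procedure of the following kind. It receives a $\kappa(\ell)$-name of a smooth family $G(v)\in E_j$, where $v$ ranges over a rational box of any dimension. It accepts after finitely many steps if and only if all $G(v)$ lie in $U$. In this case it computes an $\ell$-name of $v\mapsto a(G(v))$.

Each output of a procedure depends on a finite part of the name only. Hence $U$ is open, and $v\mapsto a(G(v))$ is smooth and depends continuously on the family. So $a(F_x)$ and its derivatives with respect to $x$ satisfy the smoothness assumptions of Lemma 1. We call $a$ *regular at $G$* if $G\in U$ and $Da(G)$ is onto.

A *chart of level $j$* consists of an effective map $a:U\to\mathbb R^\mu$, a finite list $P$ of non-constant rational polynomials on $\mathbb R^\mu$, and a table $\theta$ such that

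$$\operatorname{type}G=\theta\big(\operatorname{sign}P(a(G))\big)\qquad\text{for all }G\in U. \tag{4}$$

We write $p$ for the product of the polynomials in $P$. The case $\mu=0$ with empty list is allowed.

**Construction of charts.** We construct lists $\mathcal C_j$ of charts of level $j$, for $j=N,\dots,0$. They do not depend on the data. Along with them we obtain numbers $\mu_j$, $\Delta_j\ge1$ and functions $\kappa_j$, computable from the format, such that

$$\text{each chart in }\mathcal C_j\text{ has }\mu\le\mu_j,\ \deg p\le\Delta_j\text{ and loss }\kappa_j. \tag{5}$$

The list $\mathcal C_N$ consists of the identity on $E_N=\mathbb R^{m_N}$, with the coordinates as polynomials.

Suppose $\mathcal C_{j+1}$ has been constructed. Put $d_j=(j+2)\Delta_{j+1}$ and, for an interval $J$,

$$T_J(G)=\{\operatorname{type}G_t\mid t\in J\cap I_{j+1}\},\qquad G\in E_j.$$

We describe these sets by two kinds of *pieces*.

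A *constant piece* is given by a chart in $\mathcal C_{j+1}$, a compact rational interval $J\subset\Omega$ and a vector $\sigma$ of non-zero signs. Its domain consists of all $G$ with $G_t\in U$ and $\operatorname{sign}P(a(G_t))=\sigma$ for all $t\in J$. On this domain $T_J$ is a known constant.

A *polynomial piece* is given by a chart in $\mathcal C_{j+1}$, an integer $1\le d<d_j$, and rational numbers $\tau$, $\rho>0$, $c\ne0$ with $[\tau-3\rho,\tau+3\rho]\subset\Omega$. Its interval is $J=[\tau-\rho,\tau+\rho]$. Its domain consists of all $G$ satisfying the following conditions P1–P3.

**P1.** $G_{\tau+\rho s}\in U$ for $|s|\le3$.

Put $z(s)=a(G_{\tau+\rho s})$ and $e(s)=c\,p(z(s))-s^d$.

**P2.** $|Q[e]|<\frac12$, and $\lambda\mapsto R[e](\cdot,\lambda)$ maps $\Lambda$ into its interior, with derivative of norm $<\frac12$.

Let $\lambda$ be the fixed point of this contraction. From now on $Q$ and $R$ are evaluated at this $\lambda$. By (2),

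$$c\,p(z)=(1+Q[e])\,w_\lambda\qquad\text{on }[-1,1].$$

Let $z^*$ be the Taylor polynomial of $z$ of degree $d$ at $s=0$. Dividing $z-z^*$ componentwise, we define

$$\hat z=z^*+R[z-z^*],\qquad b=\frac{c\,Q[z-z^*]}{1+Q[e]}. \tag{6}$$

Then $\hat z$ is a polynomial curve of degree at most $d$, and $\hat z=z-b\,p(z)$ on $[-1,1]$. Each $p_i\in P$ divides $p$. Hence there is a polynomial $\omega_i$ with

$$p_i\big(z-b\,p(z)\big)=p_i(z)\,\omega_i(z,b),\qquad\omega_i(z,0)=1,$$

identically in the variables $z,b\in\mathbb R^\mu$.

**P3.** $\omega_i(z(s),b(s))>0$ for all $i$ and $|s|\le1$.

Under P1–P3 the vectors $P(z(s))$ and $P(\hat z(s))$ have the same signs. So (4) gives

$$T_J(G)=\{\theta(\operatorname{sign}P(\hat z(s)))\mid |s|\le1,\ \tau+\rho s\in I_{j+1}\}.$$

We identify $\hat z=\hat z(G)$ with its coefficient vector. Eliminating $s$ by the Tarski–Seidenberg algorithm [2] yields a list $\hat P$ of non-constant rational polynomials such that $\operatorname{sign}\hat P(\hat z(G))$ determines $T_J(G)$. The degree of their product $\hat p$ is at most a number $\hat\Delta_j$ computable from $\mu_{j+1},\Delta_{j+1},d_j$.

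The map $G\mapsto\hat z(G)$ is effective, with a loss depending only on $\kappa_{j+1}$ and $d_j$. To see this, apply the given chart to the family $(v,s)\mapsto G(v)_{\tau+\rho s}$. This verifies P1 and gives a name of $z$. Conditions P2 and P3 are strict inequalities on boxes, and all other operations are those of Section 2. Membership in the domain of a constant piece is verified in the same way.

A chart of $\mathcal C_j$ is now specified by

- finitely many pieces whose intervals cover $I_{j+1}$;
- a choice of at most $j$ of the polynomial pieces, called *active*;
- for each other polynomial piece, a prescribed vector of non-zero signs of $\hat P(\hat z)$.

Its domain consists of the $G$ which lie in the domains of all the pieces and have the prescribed signs. Its map consists of $G^j$ and the vectors $\hat z(G)$ of the active pieces. Its polynomials are the coordinates of $G^j$ and the lists $\hat P$ of the active pieces.

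By (1), property (4) holds. The bounds (5) hold with $\mu_j=m_j+jd_j\mu_{j+1}$ and $\Delta_j=1+m_j+j\hat\Delta_j$. The loss does not depend on the number of pieces, since they are evaluated side by side. Each chart has a finite description, from which its table and its procedures are obtained. So $\mathcal C_j$ can be enumerated by an algorithm. This completes the construction.

Note that (4) holds without any genericity assumption. It remains to show that there are enough charts.

**Lemma 4** *Let $G\in E_j$ and $t_0\in I_{j+1}$. Suppose a chart of $\mathcal C_{j+1}$ is regular at $G_{t_0}$, and $\varphi(t)=p(a(G_t))$ has a zero of exact order $d$ at $t_0$, with $1\le d<d_j$. Then for all small rational $\rho>0$ there is a polynomial piece with the following properties.*

(a) *$G$ lies in its domain, and $t_0$ lies in the interior of its interval.*

(b) *$\hat z$ depends only on the $G_t$ with $|t-t_0|\le4\rho$, and $D\hat z(G)$ is onto already on the variations with $\dot G^j=0$ which are supported in $|t-t_0|\le5\rho$.*

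**Proof.** Choose rational $\tau$ and $c$ with $|\tau-t_0|\le\rho^2$ and $c\rho^d\varphi^{(d)}(t_0)/d!\to1$ for $\rho\to0$. In every norm $\|\cdot\|_\ell$ on $[-3,3]$, the curve $z$ stays bounded, $e\to0$, and $z-z^*=O(\rho^{d+1})$. By (3) and (6), P2 holds and $b=O(\rho)$. So P1–P3 hold for small $\rho$. This proves (a) and the first part of (b).

Choose $H_1,\dots,H_\mu\in E_{j+1}$ such that the vectors $Da(G_t)H_i$ form a basis for $t$ near $t_0$. Then the variations

$$\dot G_t=\sum_i\beta_i(t)H_i \tag{7}$$

with smooth $\beta_i$ produce every smooth variation of $t\mapsto a(G_t)$ near $t_0$. In particular, with support as in (b), we can achieve $\dot z=q$ for any polynomial curve $q(s)$ of degree at most $d$.

For such a variation the derivative of $z-z^*$ is zero, and $\dot e=c\,Dp(z)q=O(\rho^{-d}|q|)$. Differentiating the fixed point equation gives $\dot\lambda=O(\rho^{-d}|q|)$. By (6) and (3),

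$$D\hat z(G)\dot G=q+D_\lambda R[z-z^*]\,\dot\lambda=q+O(\rho|q|).$$

For small $\rho$ this linear function of $q$ is invertible. □

**Theorem 1** *For almost every $F$ the following holds. For each $j=0,\dots,N$ and each $x\in I_1\times\dots\times I_j$, some chart of $\mathcal C_j$ is regular at $F_x$.*

**Proof.** For $j=N$ this is clear. Suppose it holds for $j+1$. We first show that almost every $F$ has the following two properties, for all $x\in I_1\times\dots\times I_j$.

(A) If a chart of $\mathcal C_{j+1}$ is regular at $F_{(x,t_0)}$, with $t_0\in I_{j+1}$, then $t\mapsto p(a(F_{(x,t)}))$ has order $<d_j$ at $t_0$.

(B) If the map $(\hat z_1,\dots,\hat z_{j+1})$ formed from $j+1$ polynomial pieces is regular at $F_x$, then the numbers $\hat p_i(\hat z_i(F_x))$ are not all zero.

For (A), let $\Theta(F,x,t_0)$ be the Taylor polynomial of degree $d_j-1$ of $t\mapsto a(F_{(x,t_0+t)})$. By (7), $D_F\Theta$ is onto wherever the chart is regular. By Lemma 2 the Taylor polynomials to be avoided have codimension at least $j+2$, whereas $(x,t_0)$ has $j+1$ coordinates. For (B), the set to be avoided is a product of $j+1$ proper algebraic subsets, whereas $x$ has $j$ coordinates. In both cases Lemma 1 applies, and there are only countably many charts and pieces.

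Now fix such an $F$, fix $x$ and put $G=F_x$. Let $B$ be the set of $t\in I_{j+1}$ such that $p(a(G_t))=0$ for every chart of $\mathcal C_{j+1}$ whose domain contains $G_t$. By the induction hypothesis and (A), each point of $I_{j+1}$ has a punctured neighborhood which misses $B$. Hence $B$ is finite.

At each point of $B$ take a polynomial piece from Lemma 4, with $\rho$ so small that the intervals $|t-t_0|\le5\rho$ are disjoint. By (b), the map consisting of $G^j$ and all these $\hat z$ is regular at $G$. By (B), at most $j$ of the pieces have $\hat p(\hat z(G))=0$. We declare these active, and for the others we prescribe the signs taken at $G$.

Every point of $I_{j+1}\setminus B$ is interior to the interval of a constant piece whose domain contains $G$. By compactness, finitely many of these complete a cover of $I_{j+1}$. We have obtained a chart of $\mathcal C_j$ which is regular at $G$. □

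We apply this to Newton's method. Consider NP, and for the rest of this section let $F$ denote the data without $f$. Each chart of $\mathcal C_n$ determines a semialgebraic set $S\subset\mathbb R^\mu$ such that, for $x\in X$ with $F_x\in U$,

$$x\in M\iff A(x):=a(F_x)\in S. \tag{8}$$

Independently of the data, fix for each chart a finite Whitney stratification of $\mathbb R^\mu$ in which $S$ is a union of strata [10]. Fix also countably many smooth submersions $\gamma$ which give local equations $\gamma=0$ for the strata.

**Theorem 2** *For almost every nested problem, $M$ has the form (8), with smooth $A$, near each point of $X$. Moreover, let $\bar x\in\operatorname{int}X$ be a local minimizer of $f$ on the closure of $M$. Then, for one of these charts and one of the $\gamma$, the system*

$$Df(x)-\eta^TD(\gamma\circ A)(x)=0,\qquad\gamma(A(x))=0 \tag{9}$$

*has a solution $(\bar x,\bar\eta)$ with regular Jacobian. So Newton's method for (9) is locally quadratically convergent.*

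**Proof.** The first claim follows from Theorem 1. By Lemma 1 we may assume that $A$ is transversal to all strata on the open set where the chart is regular. On this set the left-hand side of (9) has a surjective derivative with respect to $(f,F)$. So by Lemma 1 we may also assume that all solutions of (9) in this set have a regular Jacobian.

Take a chart which is regular at $F_{\bar x}$. Near $\bar x$, the preimages of the strata form a Whitney stratification in which $M$ is a union of strata. By Thom's first isotopy lemma it is locally trivial along the stratum $\Sigma$ through $\bar x$ (see [10, Chapters I and II]). Hence all points of $\Sigma$ near $\bar x$ lie in the closure of $M$. Thus $\bar x$ is a local minimizer of $f$ on $\Sigma=\{\gamma\circ A=0\}$. Since $\gamma\circ A$ is a submersion at $\bar x$, the multiplier rule gives (9). □

This is the counterpart of [21, Lemma 1]. As there, the appropriate system is assumed to be known when Newton's method is started. The method of the next section needs no such knowledge.

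## 4 A terminating method for nested problems

A chart of $\mathcal C_0$ has no active pieces, and $m_0=0$. So its table has a single entry, which is the type of all data in its domain. We put $k=\kappa_0(0)+1$. This number depends only on the format.

**Algorithm 1** (*Conceptual decision method*)

Given a sentence, a bound $K>\|F\|_k$ and access to approximate values of $F$.

*Step $i$:*

i. For each of the first $i$ charts of $\mathcal C_0$, carry out $i$ steps of the procedure which tests whether $F$ lies in its domain. Compute terms of a $(k-1)$-name of $F$ as they are needed.

ii. If a test accepts, read off $\operatorname{type}F$, evaluate the sentence and stop. Otherwise go to step $i+1$.

**Theorem 3** *Algorithm 1 is a method of order $k$: whenever it stops, it returns the truth value of the sentence. The set of smooth data on which it stops is open and dense and contains almost every $F$.*

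**Proof.** Correctness follows from (4). The algorithm stops exactly on the union of the domains of the charts in $\mathcal C_0$. This set is open, and by Theorem 1 with $j=0$ it contains almost every $F$. Hence it is dense. □

For a nested problem, a rational number $w$ and a rational box $X'\subset X$, consider the sentence

$$\Phi(w,X'):\qquad\text{there is }x\in X'\text{ with }x\in M\text{ and }f(x)-w<0 .$$

It belongs to the data in which $f$ is replaced by $f-w$, with the edges of $X'$ as intervals $I_1,\dots,I_n$.

**Algorithm 2** (*Conceptual global method*)

Given a rational $\varepsilon>0$ and a bound $K>\|F\|_k$. All sentences are decided by Algorithm 1.

i. Decide whether $M$ is empty. If so, report this and stop.

ii. Try $w=0,\pm1,\pm2,\dots$ until $w_-<w_+$ are found with $\Phi(w_-,X)$ false and $\Phi(w_+,X)$ true. Bisect, keeping these properties, until $w_+-w_-\le\varepsilon$.

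iii. Starting from $X'=X$, halve a longest edge of $X'$ and keep a half for which $\Phi(w_+,X')$ is true. Stop when $X'$ has diameter at most $\varepsilon$.

**Theorem 4** *Consider nested problems with smooth data of a given format, for instance GSIP with any numbers of variables, equations and inequalities.*

(a) *Whenever Algorithm 2 stops, either it reports correctly that $M=\emptyset$, or*
$$w_-\le\operatorname{val}<w_+\le w_-+\varepsilon$$
*and $X'$ contains a point $x\in M$ with $f(x)<w_+$.*

(b) *For almost every problem it stops for all $\varepsilon>0$.*

(c) *For fixed $\varepsilon$ it stops on an open dense set of problems.*

**Proof.** Part (a) follows from Theorem 3. There are countably many sentences $\Phi(w,X')$, and the notion "almost every" is invariant under translations of the data. So for almost every problem Algorithm 1 stops on all of them, and on the sentence in step i. Since $f$ is bounded, each loop is finite. This proves (b), and with it the density in (c). A finite run uses finitely many charts, and each of them gives the same answer on an open set of data. This proves openness. □

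**Remark 1** The point in (a) is exactly feasible, and no tolerance is introduced into the equations. The theorem does not assert that the algorithm stops on a particular problem. It does so with probability one after an arbitrarily small random perturbation, and the answer then refers to the perturbed problem. Conditions which compare values of one function at independently quantified points, such as $g(x,y)\le g(x,y')$, are not of the form treated here.

## 5 The order cannot be fixed

The order $k$ obtained above grows very fast with the format. We now show that some growth is necessary. Here a method may be any deterministic rule, and it may evaluate the data and all their derivatives exactly. It has to return an interval of length at most $\varepsilon$ containing $\operatorname{val}$, or to report that $M=\emptyset$.

The obstruction is an isolated zero which is topologically inessential, but survives all $C^\infty$-small perturbations. For the problem of removing inessential zeros see [3].

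**Lemma 5** *For each $k\ge1$ there are homogeneous polynomials $H_1,H_2,H_3$ on $\mathbb R^4$, of degrees $>k$ and with no common zero except $0$, such that:*

(a) *The map $H:S^3\to\mathbb R^3\setminus\{0\}$ is null-homotopic.*

(b) *All maps in some neighborhood of $H$ in $C^\infty(\Omega^4,\mathbb R^3)$ have a zero in the closed unit ball $B$.*

**Proof.** *Choice of $H_1$.* Multiply the homogenized quartic equations of two disjoint tori of revolution in $\mathbb R^3$ with each other and with a power of $|y|^2$. A small perturbation gives a form $H_1$ of even degree $>k$ whose only complex critical point is $0$. Its zero set in $S^3$ is $\Sigma=\Sigma'\cup(-\Sigma')$, where $\Sigma'$ consists of two tori in an open hemisphere.

Put $S_\pm=\{y\in S^3\mid\pm H_1\ge0\}$ and orient $\Sigma$ as the boundary of $S_-$. The antipodal map preserves this orientation. So the cup product is non-degenerate on the four-dimensional space $V$ of antipodally invariant classes in $H^1(\Sigma;\mathbb Q)$. If $\Sigma$ is the oriented boundary of a compact 3-manifold, the cup product vanishes on the classes which extend over this manifold. These classes therefore meet $V$ in a subspace of dimension at most two.

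The Mayer–Vietoris sequence gives $H^1(\Sigma)=H^1(S_+)\oplus H^1(S_-)$, and the antipodal map preserves both summands. Hence $V=V_+\oplus V_-$ with two planes $V_\pm\subset H^1(S_\pm;\mathbb Q)$.

*A finite family of subspaces.* Let $\mathcal Q$ be the space of polynomials up to a degree so large that they span the local algebra of $H_1$. For small $q\in\mathcal Q$ the set $Z_q=\{y\in B\mid H_1+q=0\}$ meets $S^3$ transversally in a surface close to $\Sigma$, which we identify with $\Sigma$.

The small $q$ for which $0$ is a regular value of $H_1+q$ on $B$ form an open semialgebraic set. It has finitely many components. Over each of them the manifolds $Z_q$ form a locally trivial family, by Ehresmann's theorem. So there are finitely many subspaces $W_1,\dots,W_l\subset V$, of dimension at most two, such that every class of $V$ extending over one of these $Z_q$ lies in some $W_i$.

*Choice of $H_2,H_3$.* Let $\alpha_\pm\in V_\pm$ be integral classes. Represent $\alpha=\alpha_++\alpha_-$ by a continuous function $\psi:S^3\to\mathbb C$ without zeros on $\Sigma$. The homotopy class of $(H_1,\psi):S^3\to\mathbb R^3\setminus\{0\}$ depends only on $\alpha$.

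To compute it, take $\psi=\psi_+\psi_-$, where $\psi_\pm$ is smooth, has $0$ as a regular value, has no zeros on $S_\pm$ and represents $\alpha_\pm$ there. The Hopf invariant is, up to a fixed sign, the linking number of $\{\psi_+=0\}$ and $\{\psi_-=0\}$. This is the winding number of $\psi_+$ along the second set, so it is additive in $\alpha_+$. By symmetry it is a bilinear function of $(\alpha_+,\alpha_-)$.

For each $\alpha_+\ne0$ there is thus an $\alpha_-\ne0$ such that the Hopf invariant vanishes on the plane $\mathbb Q\alpha_++\mathbb Q\alpha_-$. There are infinitely many such planes. So one of them contains an integral class $\alpha$ outside all $W_i$.

Represent this $\alpha$ by an even function on $\Sigma$, approximate it by an even polynomial, and homogenize with powers of $|y|^2$ to a degree $>k$. Call the result $\psi=H_2+iH_3$. Since the Hopf invariant classifies maps $S^3\to S^2$, (a) holds.

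*Proof of (b).* Suppose a sequence of maps without zeros in $B$ converges to $H$. Using bump functions with disjoint supports, place a sufficiently fast subsequence on a smooth family $h^\delta$ with $h^0=H$, at parameters $\delta\to0$.

We use the versality theorem [1, Section 8]: since $\mathcal Q$ spans the local algebra, there are $0<\rho<1$ and smooth families $\Psi_\delta$ and $q_\delta\in\mathcal Q$, with $\Psi_0=\mathrm{id}$ and $q_0=0$, such that

$$h_1^\delta(\Psi_\delta(y))=H_1(y)+q_\delta(y)\qquad\text{for }|y|\le\rho\text{ and small }\delta.$$

Rescale the ball of radius $\rho$ to $B$, using homogeneity. From $(h_2^\delta+ih_3^\delta)\circ\Psi_\delta$ we obtain functions arbitrarily close to $\psi$ which have no zero on $Z_q$, for arbitrarily small $q\in\mathcal Q$. Adding a small constant to $q$ keeps this property and makes $0$ a regular value. Then $\alpha$ extends over $Z_q$, contrary to its choice. □

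**Theorem 5** *For each $k\ge1$ there are a dimension $n$ and a non-empty open set $\mathcal U$ of problems GSIP, with $r=4$, three equations and $L=\emptyset$, such that for $\varepsilon\le\frac12$ no method of order $k$ stops on any problem in $\mathcal U$.*

**Proof.** Take $H$ from Lemma 5 and put $n_i=\deg H_i$. Let $x=(q,t)\in X=[-1,1]^n$, where $q$ is the coefficient vector of a triple of polynomials $q_i(y)$ of degrees $<n_i$. With $C=[-1,1]^4$ consider the problem

$$f_0=g_0=t,\qquad h_0(x,y)=H(y)+\rho_0\,q(y).$$

By Lemma 5(b), we can choose $\rho_0>0$ and a neighborhood $\mathcal U$ of this problem such that $Y(x)\ne\emptyset$ for all $x\in X$ and all problems in $\mathcal U$. We also require $|f-t|<\frac18$ and $|g-t|<\frac18$. Then

$$M\ne\emptyset\quad\text{and}\quad\operatorname{val}\ge-\tfrac14\qquad\text{on }\mathcal U. \tag{10}$$

Suppose a method stops on a problem in $\mathcal U$. Choose $\bar t\in[-1,-\frac78]$ different from the $t$-coordinates of its finitely many evaluation points.

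For $\mathcal U$ small, there is $\bar x=(\bar q,\bar t)\in X$ such that each $h_i(\bar x,\cdot)$ vanishes to order $n_i$ at $y=0$. Indeed, this condition reads $\rho_0q+\delta(q)=0$, where $\delta(q)$ consists of Taylor coefficients of $h-h_0$. It is solvable by Brouwer's theorem as soon as these coefficients are at most $\rho_0$ in absolute value.

By Taylor's theorem, $|h_i(\bar x,y)-H_i(y)|\le\eta|y|^{n_i}$ on $C$, where $\eta$ can be made as small as we like by the choice of $\mathcal U$. So $y=0$ is the only zero of $h(\bar x,\cdot)$ in $C$. Moreover, the leading forms $\tilde H$ of $h(\bar x,\cdot)$ have no zero except $0$, and they are homotopic to $H$ on $S^3$.

By Lemma 5(a) there is a smooth map $b$ with support in $B$ such that $\tilde H+b$ has no zeros. Let $\chi$ be a smooth function with compact support and $\chi(0)=1$. Put

$$\tilde h_i(x,y)=h_i(x,y)+\rho^{n_i}\,b_i(y/\rho)\,\chi\big((t-\bar t)/\rho\big).$$

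For $\rho\to0$, the functions $\rho^{-n_i}\tilde h_i(\bar x,\rho y)$ converge to $\tilde H_i+b_i$ uniformly on $B$. For $|y|\ge\rho$ nothing has changed. So for small $\rho$ the new index set at $\bar x$ is empty. Then $\bar x$ is feasible, and the new optimal value is less than $-\frac34$.

On the other hand $\|\tilde h-h\|_k=O(\rho)$, so the bound $K$ remains valid. Also $\tilde h=h$ near all evaluation points. The method therefore returns the same interval for both problems. By (10), one of the two answers is wrong. □

By Theorem 4, almost every problem in $\mathcal U$ is solved by a method of higher order. We have not determined the smallest sufficient order for a given format.
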